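# Spectral-Norm Completion of Arbitrary Matrices via Ridge Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that ridge leverage scores, which are used to select whole columns of a matrix, also determine how to sample its individual entries. Let $A$ be any $n\times d$ matrix and let $N=n+d$. From $O(Nk(\log N+\epsilon^{-2}))$ independently sampled entries, a polynomial time algorithm recovers $X$ with $\|A-X\|_2^2\le\frac{\epsilon^2}{k}\|A-A_k\|_F^2$. Both terms in the sample size are optimal. The bound holds whenever $k/\epsilon^2\le N^{1-\Omega(1)}$, and one more logarithm suffices otherwise.

There is no assumption on rank, coherence, spectral gaps or the size of individual entries, and the sample size does not depend on the condition number. The result extends the recent optimal bounds for exact matrix completion to matrices that are not low rank. It also yields projection-cost preserving sketches from scattered entries.

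## 1 Introduction

There are two main theories of approximating a matrix from a small part of it. In *column sampling*, an algorithm reads a few complete columns. Cohen, Musco and Musco [CMM17] showed that ridge leverage scores select columns that give relative error low-rank approximations for every matrix.

In *matrix completion*, the algorithm sees independently sampled entries and typically no complete row or column. A long line of work [CR09, CT10, Rec11, Che15, DC20] recently arrived at the optimal bound of $O(\mu nk\log n)$ entries for an $n\times n$ matrix of rank $k$ and coherence $\mu$ [Har26, YCT+26]. Coherent matrices of rank $k$ can be handled by sampling according to standard leverage scores [CBSW15, OSN27].

Much less is known when the matrix has full rank. Existing guarantees pay for the condition number, a spectral gap, extra powers of $k$, or an error proportional to the size of the whole matrix. In [CMM17, Section 1.2] it is asked whether ridge leverage score techniques can remove the extra assumptions needed by elementwise sampling.

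### 1.1 Our Contributions

We show that they can, with an optimal number of samples. Number the rows of $A$ by $1,\dots,n$ and its columns by $n+1,\dots,N$. For $\lambda\ge0$, the *ridge leverage score* [AM15] of a column $a_j$ is
$$\tau_j^\lambda=a_j^T(AA^T+\lambda I)^+a_j .$$
Row scores are defined in the same way from $A^T$. Logarithms are base 2.

**Theorem 1** (Entrywise Ridge Leverage Score Sampling). *For every $\gamma\in(0,1)$ there are a constant $C$ and an algorithm with the following guarantee. Let $A\in\mathbb R^{n\times d}$ and $\lambda\ge0$ be arbitrary, and let $t_i\ge\max\{\tau_i^\lambda,1/N\}$ for all $i\le N$. Reveal each entry independently with probability*
$$p_{ij}\ge\min\{1,\;C(t_i+t_j)\log N\},\tag{1}$$
*where $\log N$ is replaced by $\log^2N$ for entries with $\min\{t_i,t_j\}>N^{-\gamma}$.*

*The algorithm receives the revealed entries, $t$, $p$, a bound $\Delta\ge\|A\|_2$ and a precision $\zeta\in(0,\Delta]$. It runs in time $\mathrm{poly}(N)\log(2\Delta/\zeta)$. With probability at least $1-N^{-10}\log(2\Delta/\zeta)$, it returns $X$ with*
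$$\|A-X\|_2\le\eta:=\max\Big\{\zeta,\;120\sqrt{\lambda/\log N}\Big\},\tag{2}$$
*and every row or column $i$ of $A-X$ has norm at most $6\eta\sqrt{t_i\log N}$.*

The algorithm is not given $\lambda$, so it adapts to the smallest $\lambda$ that the sampling rates support. The precision $\zeta$ can be exponentially small at no cost in samples. In later statements we assume $\log(2\Delta/\zeta)\le N^5$ and that $\zeta$ is below the stated error. A stated error of zero should be read as $\zeta$.

Let $S=\sum_it_i$. At most $SN^\gamma$ indices have $t_i>N^{-\gamma}$. With equality in (1), the expected sample size is therefore at most
$$CNS\log N+CS^2N^\gamma\log^2N.\tag{3}$$
This is $O(NS\log N)$ when $S\le N^{1-2\gamma}$. The expected size is always $O(NS\log^2N)$.

Let $A_k$ be a best rank $k$ approximation to $A$. The scores $\bar\tau_i$ of [CMM17] use $\bar\lambda=\|A-A_k\|_F^2/k$. They sum to $O(k)$, and that paper estimates them in nearly input sparsity time.

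**Theorem 2** (Low-Rank Approximation from Entries). *Fix $c>0$. Let $\epsilon\in(0,1]$ and $k/\epsilon^2\le N^{1-c}$. Suppose we have overestimates of the $\bar\tau_i$ that sum to $O(k)$. They determine an independent sample of expected size $O(Nk(\log N+\epsilon^{-2}))$ from which, with high probability and in polynomial time, one can compute $X$ with*
$$\|A-X\|_2^2\le\frac{\epsilon^2}{k}\|A-A_k\|_F^2.\tag{4}$$

Proposition 15 shows that neither term in the sample size can be improved. Two limitations remain. We do not remove the second logarithm from (1) for entries whose two scores are both large. Our algorithm also solves semidefinite programs, so it is slower than column sampling.

### 1.2 Why Sample Entries?

**Often the observations cannot be chosen.** With missing data, whole columns are unavailable. Theorem 1 applies to uniform samples by taking all $t_i$ equal. Its only hypothesis is then a bound on the largest ridge score.

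Earlier guarantees for a low-rank matrix plus noise lose a factor $\sqrt n$ in the error [CP10], have an error floor set by the largest entry [NW12], or use a sample size polynomial in $k$ and in a gap or condition number [KMO10, HW14, CCF+20]. For incoherent matrices with arbitrary noise, [KLL+23] uses $\tilde O(nk^{2+o(1)})$ entries and loses a factor $k^{1.5+o(1)}$ in Frobenius norm. For Gaussian noise of any variance, Corollary 14 attains the minimax order of error from $O(\mu nk\log n)$ entries.

**Scattered entries can give relative error.** Classical entrywise sparsification has error $\epsilon\|A\|_F$ in spectral norm [AM07]. Bhojanapalli, Jain and Sanghavi [BJS15] find a rank $k$ matrix with spectral error $\|A-A_k\|_2+\epsilon\|A-A_k\|_F$. They use $\tilde O(Nk^3\kappa^2/\epsilon^2)$ entries, where $\kappa=\sigma_1(A)/\sigma_k(A)$. Since $\|A-X_k\|_2\le\|A-A_k\|_2+2\|A-X\|_2$, Theorem 2 gives the same guarantee from $O(N(k\log N+\epsilon^{-2}))$ entries.

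**A spectral guarantee solves many problems at once.** An estimate that is within $O(\|A-A_k\|_F)$ of $A$ in Frobenius norm may place all of its error in one direction. Bound (4) is smaller by a factor $\epsilon/\sqrt k$ in every direction. As a result, one sample supports every constrained rank $k$ projection problem, including $k$-means clustering of the rows or columns (Corollary 13).

### 1.3 Techniques and Paper Layout

The algorithm repeatedly halves the spectral norm and the row norms of a residual. Residual iterations for completion appear in [HW14, KLL+23, CLY26], and chains of decreasing ridge parameters appear in [LMP13, KLM+14]. A direct implementation would oversample by $\log N$ in each of $\log(\Delta/\zeta)$ rounds. We pay for one logarithm in total.

**Sampling Bounds (Sections 2, 3):** Clipping makes a bound on row norms sufficient for sampling. Constant oversampling then estimates the residual in spectral norm, once overloaded rows are removed. Such trimming goes back to [FO05, KMO10]. Our analysis adapts the nonbacktracking method of [BBK20].

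**From Spectral Error to Row Error (Section 4):** Ridge scores turn a spectral estimate into a subspace that captures every row and has small leverage scores. This closes the induction without a rank or gap assumption.

**Iterative Recovery Algorithm (Section 5):** With constant oversampling, the estimate of a row fails with constant probability. Each row therefore retries until a private holdout sample accepts its estimate. The holdout reveals only $O(\log N)$ bits, so it stays accurate by a description length argument, as in [DFH+15]. After $O(\log N)$ rounds we round to a randomly shifted grid, as in [SZ99]. This erases the dependence on the sample and lets us use it again.

**Applications (Section 6):** We derive the low-rank guarantees and matching lower bounds.

## 2 Technical Background

### 2.1 Notation

In Sections 2–5 we replace $A$ by the symmetric $N\times N$ matrix $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, again called $A$. Its diagonal blocks are known and can be sampled for free. The final output is the upper right block of our estimate.

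Write $E_{i*}$ for row $i$ of $E$. For a positive vector $t$, put $w_i=\sqrt{t_i}$. We measure symmetric residuals in the norm
$$\|E\|_t=\max\Big\{\|E\|_2,\ \max_i\|E_{i*}\|/w_i\Big\}.$$

Throughout, $K=5000$, $T=\lceil20\log N\rceil$ and $\alpha=\gamma/2$. The constant $m$ is sufficiently large in terms of $\gamma$. At an error scale $\sigma$ we write $\theta=\sigma/40$.

We may assume that $N$ exceeds any constant depending on $\gamma$, since otherwise a large $C$ makes every $p_{ij}=1$. Running times are in real arithmetic with exact eigendecompositions.

### 2.2 Ridge Leverage Scores

In the symmetric notation, $\tau_i^\lambda=[A(A^2+\lambda I)^+A]_{ii}$. Expanding in an eigenbasis of $A$ gives the following.

**Lemma 3.** *The score $\tau_i^\lambda$ is nonincreasing in $\lambda$, and $\tau_i^{\lambda/R}\le R\,\tau_i^\lambda$ for $R\ge1$.*

### 2.3 Concentration Bounds

**Fact 4** ([Tro12] for (a) and (c); [Pin94] for (b)). *Let the $Z_a$ be independent, each with norm at most $b$.*

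*(a) If they are centered symmetric $N\times N$ matrices with $\|\sum\mathbb EZ_a^2\|_2\le v$, then $\mathbb P[\|\sum Z_a\|_2\ge x]\le2N\exp\big(-\frac{x^2}{2v+2bx/3}\big)$.*

*(b) If they are centered Euclidean vectors with $\sum\mathbb E\|Z_a\|^2\le v$, the same bound holds with $2$ in place of $2N$.*

*(c) If they are positive semidefinite $N\times N$ matrices with $\|\sum\mathbb EZ_a\|_2\le x/6$, then $\mathbb P[\|\sum Z_a\|_2\ge x]\le N2^{-x/b}$.*

### 2.4 Splitting a Sample

Suppose we want several independent samples that contain a given entry with probabilities $q_1,q_2,\dots$. One observation with probability $p\ge\min\{1,\sum q_a\}$ is enough to simulate them. Let $q=1-\prod(1-q_a)\le p$. If the entry is revealed, then with probability $q/p$ draw its memberships conditioned on there being at least one. In all other cases, put it in no sample.

## 3 Core Sampling Results

In this section $X$ is a fixed symmetric estimate and $E=A-X$. Observing an entry of $A$ reveals the same entry of $E$.

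### 3.1 Clipping

Let $\bar E_{ij}$ be $E_{ij}$ clipped to the interval $[-K\sigma w_iw_j,\,K\sigma w_iw_j]$.

**Lemma 5.** *If $\|E_{i*}\|\le\sigma w_i$, then $\sum_j|E_{ij}-\bar E_{ij}|\,w_j\le\sigma w_i/K$. If this holds for every $i$, then $\|E-\bar E\|_2\le\sigma/K$.*

*Proof.* We have $|E_{ij}-\bar E_{ij}|\le E_{ij}^2/(K\sigma w_iw_j)$. Multiply by $w_j$ and sum over $j$. The second claim is the Schur test with weights $w$. ∎

### 3.2 Spectral Estimates with Constant Oversampling

Let $\mathcal H$ be a symmetric set of pairs that includes every pair with $\min\{t_i,t_j\}>N^{-\alpha}$. A *spectral sample for $t$* contains the diagonal. It also contains each unordered off-diagonal pair independently, with probability
$$q_{ij}=\begin{cases}\min\{1,\,m(t_i+t_j)\}&(i,j)\notin\mathcal H,\\ \min\{1,\,mT(t_i+t_j)\}&(i,j)\in\mathcal H.\end{cases}$$

**Theorem 6** (Spectral Estimate). *Let $t$ be any positive vector and suppose $\|A-X\|_t\le\sigma$. From $X$, $\sigma$ and a spectral sample for $t$, one can compute a symmetric $Y$ with $\|A-Y\|_2\le\theta$ with probability at least $1-N^{-19}$.*

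Matrix Bernstein would require logarithmic oversampling everywhere. We avoid this by showing that the excess noise can be charged to rows of large norm. The next lemma follows the method of [BBK20]. A crude count of walks suffices because we do not need sharp constants.

**Lemma 7.** *There is $\rho=\rho(\alpha)\ge2$ with the following property for large $N$. Let $H$ be symmetric with zero diagonal and independent centered entries above the diagonal. Suppose that $|H_{ij}|\le1$, $\sum_j\mathbb EH_{ij}^2\le1$ and $\mathbb EH_{ij}^2\le N^{-\alpha}$ for all $i,j$. Then with probability at least $1-N^{-20}$, for all $x\ge\rho$,*
$$\pm H\preceq xI+\tfrac2x\,\mathrm{diag}\big(\|H_{i*}\|^2\big).$$

*Proof.* Define the nonbacktracking operator $B$ on ordered pairs of distinct indices by $(Bv)_{(i,j)}=\sum_{k\ne i,j}H_{jk}v_{(j,k)}$. We bound its spectral radius and then transfer the bound to $H$.

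*Counting walks.* Let $\ell=\lceil\log N\rceil$. For a walk $\pi$, let $H(\pi)$ be the product of the entries along it. Then
$$\mathbb E\|B^\ell\|_F^2\le N\sum_{\pi,\pi'}|\mathbb E\,H(\pi)H(\pi')|,$$
where the sum is over pairs of nonbacktracking walks of length $\ell$ with a common start and a common end.

The union of the two walks is a connected graph $\Gamma$, say with $V$ vertices and $V-1+g$ edges. A term vanishes if some edge is traversed only once. Otherwise it is at most $\prod_{e\in\Gamma}\mathbb EH_e^2$.

The *shape* of a pair is obtained by relabeling its vertices in order of first appearance. Fix a shape and a spanning tree of $\Gamma$. Bound each of the $g$ remaining edges by $N^{-\alpha}$, and sum out the leaves of the tree one at a time. This shows that all pairs of one shape contribute at most $N\cdot N^{-\alpha g}$ to the sum.

Only the start and the end can have degree one in $\Gamma$. Since $\sum_v(\deg v-2)=2g-2$, every degree is at most $2g+2$. Each of the $2\ell$ steps follows an old edge, takes a new edge to a new vertex, or takes a new edge to an old vertex. The last case occurs $g$ times, with at most $2\ell$ possible endpoints each time. So at most $(2g+4)^{2\ell}(2\ell)^g$ shapes have a given $g$.

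For large $N$ we have $2\ell N^{-\alpha}\le2^{-\alpha\ell/4}$. With $c_\alpha=\max_{g\ge0}(2g+4)^22^{-\alpha g/4}$, it follows that
$$\mathbb E\|B^\ell\|_F^2\le N^2(2\ell+1)c_\alpha^\ell\le N^3c_\alpha^\ell .$$
Set $\rho^2=2^{23}c_\alpha$. By Markov's inequality, the spectral radius of $B$ is below $\rho$ with probability at least $1-N^{-20}$. Assume that it is.

*Transfer to $H$.* For $x\ge\rho$, define
$$Q(x)=I+\mathrm{diag}\Big(\sum_k\frac{H_{ik}^2}{x^2-H_{ik}^2}\Big)-\Big[\frac{xH_{ij}}{x^2-H_{ij}^2}\Big]_{ij}.$$
Suppose $Q(x)y=0$ with $y\ne0$, and put $v_{(i,j)}=(xy_j-H_{ij}y_i)/(x^2-H_{ij}^2)$. The equation $Q(x)y=0$ says that $\sum_kH_{jk}v_{(j,k)}=y_j$. Hence $v\ne0$ and
$$(Bv)_{(i,j)}=y_j-H_{ij}v_{(j,i)}=x\,v_{(i,j)},$$
which contradicts the bound on the spectral radius.

Thus $Q(x)$ is nonsingular on $[\rho,\infty)$. It tends to $I$ as $x\to\infty$, so it is positive definite throughout. Now use
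$$\frac{x^2H_{ij}}{x^2-H_{ij}^2}=H_{ij}+\frac{H_{ij}^3}{x^2-H_{ij}^2}$$
in $xQ(x)\succeq0$, and bound the cubic part by diagonal dominance. This gives
$$H\preceq xI+\mathrm{diag}\Big(\sum_k\frac{H_{ik}^2}{x-|H_{ik}|}\Big).$$
Finally, $x-|H_{ik}|\ge x/2$. The same argument applies to $-H$, whose operator is $-B$. ∎

*Proof of Theorem 6.* Let $G_{ij}=\bar E_{ij}/q_{ij}$ on the sample and $G_{ij}=0$ elsewhere, with $q_{ii}=1$. Call a pair *light* if it lies outside $\mathcal H$ and $q_{ij}<1$. Put $\omega=\theta^2/512$. We *trim* index $i$ if
$$\sum_{j:\,(i,j)\text{ light}}G_{ij}^2>\omega .$$
Let $D$ be the diagonal projection onto the untrimmed indices, and set $Y=X+DGD$.

Write $G-\bar E=Z^L+Z^{\mathcal H}$, where the two parts are supported on the light pairs and on $\mathcal H$. Then
$$Y-A=D(\bar E-E)D+DZ^{\mathcal H}D+DZ^LD+(DED-E).$$
We bound each term by $\theta/4$. Lemma 5 handles the first.

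If $q_{ij}=r(t_i+t_j)<1$, then
$$\frac{|\bar E_{ij}|}{q_{ij}}\le\frac{K\sigma}{r},\qquad
\frac{\bar E_{ij}^2}{q_{ij}}\le\min\Big\{\frac{E_{ij}^2}{r\,t_i},\ \frac{K^2\sigma^2\min\{t_i,t_j\}}{r}\Big\}.\tag{5}$$
These quantities bound the magnitude and second moment of both $G_{ij}$ and $G_{ij}-\bar E_{ij}$. In particular, the second moments of such entries sum to at most $\sigma^2/r$ in each row.

*Pairs in $\mathcal H$.* Apply Fact 4(a) with $v=\sigma^2/(mT)$ and $b=K\sigma/(mT)$. It gives $\|Z^{\mathcal H}\|_2\le\theta/4$ except with probability $2Ne^{-\Omega(mT)}\le N^{-20}$.

*Light pairs.* Let $a=K\sigma/\sqrt m$. By (5), Lemma 7 applies to $Z^L/a$. For large $m$ we may take $x=\theta/(8a)$. An untrimmed row has $\|Z^L_{i*}\|^2\le2\omega+2\sigma^2/m\le4\omega$. Therefore
$$\|DZ^LD\|_2\le\theta/8+(16/\theta)\cdot4\omega=\theta/4 .$$

*Trimming.* We have $\|DED-E\|_2\le2\|(I-D)E\|_2$, so it suffices to prove
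$$\Big\|\sum_{i\text{ trimmed}}E_{i*}^TE_{i*}\Big\|_2\le\theta^2/64.\tag{6}$$

First let $t_i>N^{-\alpha/2}$. Every light partner $j$ has $t_j\le N^{-\alpha}$, so $G_{ij}^2\le K^2\sigma^2t_j/(m^2t_i)\le\sigma^2N^{-\alpha/2}$. By the scalar case of Fact 4(c), index $i$ is trimmed with probability $2^{-\Omega(N^{\alpha/2})}$. We may assume that no such index is trimmed.

Among the remaining indices, let $I^+$ contain those $i$ whose light sum over $j>i$ exceeds $\omega/2$. Define $I^-$ in the same way with $j<i$. Every trimmed index lies in $I^+\cup I^-$. The events $i\in I^+$ are independent, and each has probability at most $2\sigma^2/(m\omega)=O(1/m)$.

Thus $\sum_{i\in I^+}E_{i*}^TE_{i*}$ has expectation at most $O(1/m)E^2\preceq O(\sigma^2/m)I$, and its terms have norm at most $\sigma^2N^{-\alpha/2}$. By Fact 4(c), its norm is at most $\theta^2/128$ except with probability $N2^{-\Omega(N^{\alpha/2})}$. The same holds for $I^-$, which proves (6). The failure probabilities sum to less than $N^{-19}$. ∎

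### 3.3 Row Estimates

A *row sample of rate $r$* for row $i$ contains each entry $(i,j)$ independently with probability $q_j=\min\{1,rt_j\}$. Given a matrix $P$, it produces the estimate
$$y=\sum_{j\text{ sampled}}\bar E_{ij}P_{j*}/q_j .\tag{7}$$
Call the triple $(X,\sigma,P)$ *regular for row $i$* if $\|E_{i*}\|\le\sigma w_i$ and $\|P_{j*}\|\le125w_j$ for all $j$. Call $y$ *accurate* if $\|y-\bar E_{i*}P\|\le\theta w_i$.

**Lemma 8.** *For a fixed regular triple, $\|E_{i*}P-\bar E_{i*}P\|\le\theta w_i$. The estimate (7) is inaccurate with probability at most $1/8$ at rate $m$, and at most $8^{-T}$ at rate $mT$.*

*Proof.* By Lemma 5, the first quantity is at most $125\sigma w_i/K=\theta w_i$. The centered summands in (7) have norm at most $125K\sigma w_i/r$. Their second moments sum to at most $125^2\sigma^2w_i^2/r$. Fact 4(b) bounds the failure probability by $2e^{-\Omega(r)}$. ∎

## 4 From Spectral Error to Row Error

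Theorem 6 improves the spectral norm of the residual, but applying it again requires better row norms too. The following property of ridge scores supplies them.

**Lemma 9.** *If $\theta^2\ge\lambda$, then for every matrix $F$,*
$$\|A_{i*}F\|^2\le t_i\big(\|AF\|_2^2+\theta^2\|F\|_2^2\big).$$

*Proof.* Write $A_{i*}F=A_{i*}(A^2+\theta^2I)^{-1/2}\cdot(A^2+\theta^2I)^{1/2}F$. The first factor has squared norm $\tau_i^{\theta^2}\le t_i$. The second has squared norm $\|F^TA^2F+\theta^2F^TF\|_2$. ∎

**Lemma 10.** *Suppose $\theta^2\ge\lambda$. Let $M$ be symmetric with $\|M-A\|_2\le3\theta$ and $\|M_{i*}-A_{i*}\|\le3\sigma w_i$ for all $i$. Let $P$ project onto the eigenvectors of $M$ whose eigenvalues exceed $\theta$ in magnitude. Then for all $i$,*
$$\|A_{i*}(I-P)\|\le5\theta w_i\qquad\text{and}\qquad\|P_{i*}\|\le125w_i.$$

*Proof.* Since $\|M(I-P)\|_2\le\theta$, we have $\|A(I-P)\|_2\le4\theta$. Lemma 9 with $F=I-P$ gives the first bound.

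For the second, let $F=(MP)^+$. Then $P=MF$, $\|F\|_2\le1/\theta$ and $\|AF\|_2\le4$. By Lemma 9,
$$\|P_{i*}\|\le\|A_{i*}F\|+\|(M-A)_{i*}F\|\le5w_i+3\sigma w_i/\theta=125w_i.\qquad∎$$

## 5 Iterative Recovery Algorithm

From now on, $t$ is the vector of Theorem 1 and $\mathcal H=\{(i,j):\min\{t_i,t_j\}>N^{-\gamma}\}$.

### 5.1 Halving the Error

A *phase* runs Algorithm 1 for $T$ rounds, halving $\sigma$ after each. It uses the following independent samples:

- $T$ spectral samples for $t$, one per round;
- for each row, $2T$ *trials*, which are row samples of rate $m$;
- for each row, one *holdout*, a row sample of rate $mT$ shared by all rounds.

**Algorithm 1** (One Round). *Input:* a symmetric $X$ and a scale $\sigma$.

1. Compute $Y$ from the next spectral sample, as in Theorem 6.
2. Find a symmetric $M$ with $\|M-Y\|_2\le2\theta$ and $\|M_{i*}-X_{i*}\|\le2\sigma w_i$ for all $i$. Form $P$ as in Lemma 10.
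3. For each row $i$, compute (7) from its holdout. Then compute (7) from unused trials, one at a time, until an estimate $y_i$ is within $2\theta w_i$ of the holdout estimate. Set $R_i=X_{i*}P+y_i$.
4. Return a symmetric $X'$ with $\|X'-Y\|_2\le2\theta$ and $\|X'_{i*}-R_i\|\le10\theta w_i$ for all $i$.

If a search fails or a row runs out of trials, return $X$.

Steps 2 and 4 are convex feasibility problems. Whenever the analysis needs a solution, the feasible set contains a Frobenius ball of radius $\theta/\sqrt N$ around $A$. It also lies within Frobenius distance $2\theta\sqrt N$ of $Y$. The ellipsoid method therefore finds a solution deterministically in $\mathrm{poly}(N)$ time.

**Lemma 11** (One Phase). *Start a phase from a fixed $X$ with $\|A-X\|_t\le\sigma$. With probability at least $1-N^{-18}$, for every $r\le T$ with $2^{-r}\sigma\ge20\sqrt\lambda$, the output of round $r$ is within $2^{-r}\sigma$ of $A$ in $\|\cdot\|_t$.*

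*Proof.* We first exclude three kinds of failure.

*Spectral samples.* The input to a round is independent of that round's spectral sample. The probability that some round has a valid input and an inaccurate $Y$ is at most $TN^{-19}$.

*Trials.* Call a trial *bad* if it is used on a regular triple and is inaccurate. By Lemma 8, this has probability at most $1/8$ given the past. A fixed row has $T$ or more bad trials with probability at most $\binom{2T}{T}8^{-T}\le2^{-T}$.

*Holdouts.* Fix a row $i$ and condition on every sample except its holdout. The holdout affects the execution only through the outcomes of row $i$'s tests in step 3, of which there are at most $2T$. For each binary string of length less than $2T$, run the phase with the first outcomes dictated by that string. This determines the triple used in the next test of row $i$, if there is one.

We obtain fewer than $4^T$ triples. None depends on the holdout, and they include every triple tested by row $i$ in the true execution. By Lemma 8, the holdout is accurate on all the regular ones except with probability $4^T8^{-T}=2^{-T}$.

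The total failure probability is at most $TN^{-19}+2N2^{-T}\le N^{-18}$. Assume that no failure occurs, and induct on the round.

Let $X,\sigma$ now denote the input of the current round. The condition on $r$ says that $\theta\ge\sqrt\lambda$. Since $\|A-Y\|_2\le\theta$, the matrix $A$ is feasible in step 2, and any solution $M$ satisfies the hypotheses of Lemma 10. So $(X,\sigma,P)$ is regular for every row.

The holdouts are accurate, so only bad trials are rejected and no row runs out. An accepted $y_i$ is within $3\theta w_i$ of $\bar E_{i*}P$. By Lemmas 8 and 10,
$$\|A_{i*}-R_i\|\le\|A_{i*}(I-P)\|+\|(E-\bar E)_{i*}P\|+\|\bar E_{i*}P-y_i\|\le9\theta w_i .$$
Hence $A$ is feasible in step 4, and any solution has $\|A-X'\|_t\le19\theta<\sigma/2$. ∎

### 5.2 Sharpening the Spectral Error

A final step gains a factor $\sqrt{\log N}$ in spectral norm. Let $J=\lceil\frac12\log\log N\rceil$, so that $\log N\le4^J\le4\log N$. Put $t^{(j)}=9\cdot4^jt$ and $u=t^{(J)}$.

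**Lemma 12** (Sharpening). *Let $X$ be fixed with $\|A-X\|_t\le\sigma$. From independent spectral samples for $t^{(0)},\dots,t^{(J-1)}$, one can compute $\hat X$ with $\|A-\hat X\|_u\le2^{-J}\sigma$ with probability at least $1-N^{-18}$.*

*Proof.* Outside $\mathcal H$, the smaller of the two weights in $t^{(j)}$ is at most $36N^{-\gamma}\log N\le N^{-\alpha}$. So Theorem 6 applies to every $t^{(j)}$ with the same $\mathcal H$.

Starting from $U^{(0)}=X$, we maintain $\|A-U^{(j)}\|_{t^{(j)}}\le2^{-j}\sigma$. This means spectral error at most $2^{-j}\sigma$ and row errors at most $3\sigma w_i$.

Given $U^{(j)}$, Theorem 6 yields $Y$ with $\|A-Y\|_2\le\theta_j:=2^{-j}\sigma/40$. As in step 2 of Algorithm 1, find a symmetric $U^{(j+1)}$ with $\|U^{(j+1)}-Y\|_2\le2\theta_j$ and $\|U^{(j+1)}_{i*}-X_{i*}\|\le2\sigma w_i$ for all $i$. The matrix $A$ is feasible. Any solution has spectral error at most $3\theta_j$ and row errors at most $3\sigma w_i$, as required. Return $U^{(J)}$. ∎

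### 5.3 Reusing the Sample

*Proof of Theorem 1.* Draw the samples for one phase and one sharpening step. These are the only samples the algorithm uses.

*Sample size.* Consider a pair outside $\mathcal H$, and measure probabilities in units of $mT(t_i+t_j)$. The spectral samples of the phase use one unit. The trials of rows $i$ and $j$ together use two, and their holdouts use one. Sharpening uses at most one, since $\sum_{j<J}9\cdot4^j\le T$.

The total is at most $5mT(t_i+t_j)$. For a pair in $\mathcal H$ it is at most $5mT^2(t_i+t_j)$. By Section 2.4, condition (1) lets us simulate all the samples.

*The algorithm.* Let $\sigma_h=2^{-h}\Delta\sqrt N$, so that $\|A\|_t\le\sigma_0$. Let $h_{\max}$ be the first index with $\sigma_h\le\zeta/3$.

Phase $e$ starts at scale $\sigma_e$, and every phase uses the same samples. Phase $0$ starts from $X=0$. To start phase $e+1$, round each entry of the last output of phase $e$ to the nearest point of the grid $(\sigma_e/N)(\mathbb Z+\xi_e)$. The shifts $\xi_e$ are independent and uniform on $[0,1]$.

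Let $X^{(0)}=0$. For $1\le h\le T$, let $X^{(h)}$ be the output of round $h$ of phase $0$. For $h>T$, let it be the last output of phase $h-T$. Sharpen each $X^{(h)}$ at scale $\sigma_h$ to obtain $\hat X^{(h)}$, and put $\eta_h=2^{-J}\sigma_h$.

Following Lepski's rule [Lep91], return $\hat X^{(h)}$ for the largest $h\le h_{\max}$ such that
$$\|\hat X^{(h)}-\hat X^{(h')}\|_u\le2\eta_{h'}\quad\text{for all }h'\le h.\tag{8}$$

*Correctness.* Define the *ideal start* of phase $e+1$ by rounding $A$ itself to the same grid. The ideal start of phase $0$ is $0$. Rounding changes each entry by at most $\sigma_e/(2N)$. Since $w_i\ge N^{-1/2}$, the ideal start of phase $e+1$ is within $\sigma_{e+1}$ of $A$ in $\|\cdot\|_t$.

Ideal starts depend only on $A$ and the shifts, so Lemma 11 applies to each. Assume that its conclusion holds for all of them. Assume also that, for each $e$, no entry of $A$ is within $2^{-T}\sigma_e$ of a midpoint between grid points. For one $e$, this fails with probability at most $2N^32^{-T}\le2N^{-17}$.

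Let $h^*$ be the largest $h\le h_{\max}$ with $\sigma_h\ge20\sqrt\lambda$, or $0$ if there is none. Suppose phase $e$ begins at its ideal start and $e+T\le h^*$. Its last output is then entrywise within $2^{-T}\sigma_e$ of $A$, so it rounds to exactly the same matrix as $A$. Thus phase $e+1$ also begins at its ideal start. By induction,
$$\|A-X^{(h)}\|_t\le\sigma_h\quad\text{for all }h\le h^*.$$

The sharpening samples are independent of all the $X^{(h)}$. By Lemma 12, we may assume $\|A-\hat X^{(h)}\|_u\le\eta_h$ for all $h\le h^*$. Then $h^*$ satisfies (8), so the returned index is at least $h^*$. Applying (8) with $h'=h^*$, the output is within $3\eta_{h^*}$ of $A$ in $\|\cdot\|_u$.

Either $h^*=h_{\max}$ or $\sigma_{h^*}<40\sqrt\lambda$. In both cases $3\eta_{h^*}\le\eta$. Since $\sqrt{u_i}\le6\sqrt{t_i\log N}$, both error bounds follow. The total failure probability is at most $(h_{\max}+1)N^{-16}\le N^{-10}\log(2\Delta/\zeta)$. Each of the $O(h_{\max})$ phases and sharpening steps takes $\mathrm{poly}(N)$ time.

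It remains to implement the selection within the same time bound, since checking (8) for all pairs takes $O(h_{\max}^2)$ comparisons. Instead, advance from $h$ to $h+1$ as long as $h<h_{\max}$ and $\|\hat X^{(h+1)}-\hat X^{(h)}\|_u\le\frac32\eta_h$, and also (8) holds for $h+1$ against its $T$ predecessors. This reaches $h^*$. If it stops more than $T$ steps later, the steps beyond $h^*+T$ add at most $3\cdot2^{-T}\eta_{h^*}$ to the error. That amount is absorbed by slack in the bounds above. The proof of Lemma 12 gives spectral error at most $\frac3{20}\eta_{h^*}$ for $\hat X^{(h^*)}$. For the rows, solving its feasibility problem with $\frac32\sigma w_i$ in place of $2\sigma w_i$ gives $\|A-\hat X^{(h^*)}\|_u\le\frac56\eta_{h^*}$. ∎

## 6 Applications to Low-Rank Approximation

We return to the rectangular matrix $A$.

*Proof of Theorem 2.* Let $\tilde\tau_i$ be the overestimates, raised to at least $1/N$. Put
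$$R=\max\Big\{1,\frac{120^2}{\epsilon^2\log N}\Big\},\qquad\lambda=\bar\lambda/R,\qquad t_i=R\tilde\tau_i .$$
By Lemma 3, $t_i\ge\tau_i^\lambda$. Also $120\sqrt{\lambda/\log N}\le\epsilon\sqrt{\bar\lambda}$, so (2) gives (4). Finally $S=O(kR)=O(N^{1-c})$. With $\gamma=c/2$, the sample size (3) is $O(NkR\log N)=O(Nk(\log N+\epsilon^{-2}))$. ∎

### 6.1 Projection-Cost Preservation

**Corollary 13.** *Apply Theorem 2 with $\epsilon/7$ in place of $\epsilon$. There is a number $c_0$ such that, for every rank $k$ orthogonal projection $\Pi$,*
$$(1-\epsilon)\|A-\Pi A\|_F^2\le\|X-\Pi X\|_F^2+c_0\le(1+\epsilon)\|A-\Pi A\|_F^2 .$$
*The same holds for projections applied on the right.*

*Proof.* Let $E=X-A$ and $c_0=-2\langle A-A_k,E\rangle-\|E\|_F^2$. Expanding the square gives
$$\|X-\Pi X\|_F^2+c_0-\|A-\Pi A\|_F^2=2\langle A_k-\Pi A,E\rangle-\|\Pi E\|_F^2 .$$
The matrix $A_k-\Pi A$ has rank at most $2k$ and Frobenius norm at most $2\|A-\Pi A\|_F$. So the right side has magnitude at most
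$$4\sqrt{2k}\,\|A-\Pi A\|_F\|E\|_2+k\|E\|_2^2\le\epsilon\|A-\Pi A\|_F^2 .$$
Transposing proves the second claim. ∎

The shift $c_0$ does not affect minimizers. For any set of rank $k$ projections, the best one for $X$ is therefore within a factor $(1+\epsilon)/(1-\epsilon)$ of optimal for $A$. This covers $k$-means clustering and constrained PCA [CEM+15].

### 6.2 Noisy Matrix Completion

**Corollary 14.** *Fix $\gamma\in(0,1)$. Let $L\in\mathbb R^{n\times n}$ have rank $k$, with all row and column leverage scores at most $\mu k/n$. Let $W$ be any matrix whose rows and columns have norm at most $\nu$. Reveal each entry of $L+W$ independently with probability $p$, where $C'\mu k\log n/n\le p\le n^{-\gamma}$ and $C'=C'(\gamma)$ is large. Then with high probability,*
$$\|L-X\|_2=O\big(\|W\|_2+\nu/\sqrt p\big).$$

*Proof.* Let $A=L+W$. For $\lambda>0$, a row score equals $\max_{x\ne0}(Ax)_i^2/(\|Ax\|^2+\lambda\|x\|^2)$. We have
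$$|(Ax)_i|\le\sqrt{\mu k/n}\,\big(\|Ax\|+\|W\|_2\|x\|\big)+\nu\|x\| .$$
For $\lambda\ge\|W\|_2^2$, this gives $\tau_i^\lambda\le6\mu k/n+3\nu^2/\lambda$. Column scores obey the same bound.

Apply Theorem 1 with exponent $\gamma/2$, with every $t_i$ equal to $t_0=p/(2C\log N)\ge12\mu k/n$, and with $\lambda=\max\{\|W\|_2^2,6\nu^2/t_0\}$. If $W=0$, the hypothesis holds directly with $\lambda=0$. The claim follows from (2) and the triangle inequality. ∎

For independent Gaussian noise of variance $s^2$, both $\|W\|_2$ and $\nu$ are $O(s\sqrt n)$ with high probability. The spectral error is then $O(s\sqrt{n/p})$, and $\|L-X_k\|_F=O(s\sqrt{nk/p})$. This is the order of the minimax lower bound [NW12], and it holds for any singular values of $L$.

### 6.3 Optimality

Both terms in Theorem 2 are needed even when uniform overestimates of the scores are valid. The first example below is the coupon collector construction of [CT10]. The second is a standard testing argument.

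**Proposition 15.** *Let $k$ divide $n$, and let $k/\epsilon^2=o(n)$. Consider $n\times n$ matrices with all $\bar\tau_i\le4k/n$, whose entries are revealed independently with probability $p$. An algorithm that achieves (4), up to precision $\zeta=\Delta/n$, with probability $0.99$ on every such matrix needs*
$$p=\Omega\big(\min\{1,\ k(\log n+\epsilon^{-2})/n\}\big).$$

*Proof.* Let $b=n/k$. Take $A$ block diagonal with $k$ blocks of the form $(\Delta/b)\,x\mathbf 1^T$, where the $x\in\{\pm1\}^b$ are independent and uniform. Then $A=A_k$ and all scores equal $k/n$.

If $p\le\min\{1/2,\,k\ln n/(4n)\}$, each row's nonzero entries are all missed with probability at least $n^{-1/2}$, independently across rows. With probability $1-o(1)$, the algorithm gets the sign of some missed row wrong. Its error is then at least $\Delta/\sqrt b>\zeta$.

For the second term, we may now assume $1/n\le p=o(1)$. Let $\beta=1/(4\sqrt{np})$ and draw $x\in\{\pm1\}^n$ uniformly. Let the $A_{ij}\in\{\pm1\}$ be independent with mean $\beta x_i$, and take $\Delta=n$.

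The matrix $W=A-\beta x\mathbf 1^T$ has $\|W\|_F\ge3n/4$, and $\|W\|_2=O(\sqrt n)$ with high probability. In that case $n\ge\|A-A_k\|_F\ge\|W\|_F-\sqrt{k+1}\,\|W\|_2\ge n/2$, and so $\bar\tau_i\le n/\bar\lambda\le4k/n$.

The two laws of the observations for $x_i=\pm1$ have KL divergence at most $3np\beta^2=3/16$. By Pinsker's inequality, the sign of $(X\mathbf 1)_i$ differs from $x_i$ with probability at least $1/3$. So with probability at least $1/5$, at least $n/6$ signs are wrong. Also $\|W\mathbf 1\|\le4n$ with probability at least $15/16$, by Markov's inequality. When both events occur,
$$\|A-X\|_2\ge\beta n/\sqrt6-4\sqrt n=\Omega\big(\sqrt{n/p}\big).$$
This exceeds $\zeta=1$, so (4) forces $\sqrt{n/p}=O(\epsilon n/\sqrt k)$. ∎
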